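# Probabilistic Guarantees without Mixing for Adversarial Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial linear contextual bandits, the loss vectors are fixed in advance and the contexts (action sets) are random. Phoelich, Olkhovskaya and Van Erven [2026] bound the regret with high probability when the contexts are stationary and exponentially mixing. We ask what can be guaranteed from stationarity alone. For actions and loss vectors in the unit ball, we obtain regret $O\big((rT^3/\delta)^{1/4}\log(KT)\big)$ with probability at least $1-\delta$ under *every* stationary process. Here $T$ is the horizon, $K$ the number of actions, $d$ the dimension and $r=\min\{K,d\}$. In high dimension this is minimax optimal in $T$, $r$ and $\delta$, up to the logarithm. At the cost of a factor $d^{1/4}$, the bound also holds against the best linear policy in hindsight, against which adversarial contexts force linear regret. If the loss vectors are revealed after each round, the optimal rate in fixed dimension is $\sqrt{T/\delta}$, up to logarithms. Stationarity cannot be weakened to equality of the marginal distributions: then every learner can be made to suffer linear regret with constant probability. Our algorithms coordinate the learner with time-shifted copies of itself, and they use no concentration property of the contexts.

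## 1 Introduction

In the adversarial linear contextual bandit problem [Neu and Olkhovskaya, 2020], a learner receives a random action set $\mathcal A_t\subset\mathbb R^d$, chooses $a_t\in\mathcal A_t$ and observes the loss $\langle a_t,\theta_t\rangle$. The sequence $\theta_1,\dots,\theta_T$ is arbitrary. For i.i.d. contexts, expected regret $\tilde O(\mathrm{poly}(d)\sqrt T)$ is attainable without knowing the context distribution [Liu et al., 2023, Van Erven et al., 2025].

Phoelich et al. [2026] prove high-probability bounds and extend them to dependent contexts. For stationary, exponentially mixing contexts their bound is $\tilde O(C_{\rm mix}^2d^3\sqrt T)$, where $C_{\rm mix}$ plays the role of a mixing time. They also show that adversarial contexts force linear regret against the best linear policy. A large class of processes lies between these two results. Contexts may be seasonal or have long memory, and they may never mix within the horizon.

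The two assumptions of Phoelich et al. do different jobs. Stationarity identifies the optimal policy $\pi^*$ as a linear one, while mixing provides concentration. This suggests a question: *is there a probabilistic guarantee under stationarity alone, and what does it cost to give up mixing?*

In expectation the answer is easy. With equal marginals, any parameter within distance $1$ of $\sum_t\theta_t$ defines a linear policy whose expected total loss is within $2$ of optimal. Aggregating a net of linear policies, as in the inefficient algorithm of Liu et al. [2023], therefore gives expected regret $\tilde O(d\sqrt T)$ under any dependence. But regret can be very negative, so this says nothing about individual runs. Nor can we appeal to a law of large numbers, since the ergodic theorem admits no general rate [Krengel, 1978].

**Main Contributions** We show that stationarity is enough, at the price of a polynomial dependence on $1/\delta$.

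- Under bandit feedback we obtain regret $\tilde O((rT^3/\delta)^{1/4})$ against any fixed policy (Theorem 1). This is optimal in high dimension (Theorem 4).
- A similar bound holds against the best linear policy in hindsight (Theorem 2). In particular, one uniformly random cyclic shift of an adversarial context sequence defeats the impossibility result of Phoelich et al.
- With full information we obtain $\tilde O(\sqrt{dT/\delta})$, which is optimal in $T$ and $\delta$ (Theorems 3 and 4).
- Equal marginals give no such guarantee (Proposition 5).

Two limitations remain. Unlike the algorithm of Phoelich et al., ours do not run in polynomial time. And for bandit feedback in *fixed* dimension, we only place the minimax rate between $\sqrt{T/\delta}$ and $(T^3/\delta)^{1/4}$.

**Approach** Stationarity reduces the problem to a game on a deterministic context sequence. Many players face the same losses, each with the contexts shifted by a different amount, and we must ensure that few of them have large regret. Under bandit feedback, we construct small classes of experts such that every large set of players contains one who has a good expert. With full information, each player simulates the players who started later and compensates for their regret.

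**Related Work** The closest results without mixing are asymptotic. Hanneke [2022], for supervised learning, and Blanchard et al. [2023], for contextual bandits with adversarial rewards, obtain $o(T)$ regret almost surely against each fixed policy under stationary contexts. They allow much more general losses, but give no rates. Finite-time results for adversarial labels restrict the conditional law of each context given the past [Lazaric and Munos, 2009, Wu et al., 2023, Blanchard and Kpotufe, 2025], whereas our contexts may all be determined by the first one. Buyukkalayci et al. [2026] study mixing Markovian contexts with a fixed reward parameter.

Several of our tools are classical. The reduction to shifts is a version of the transference principle of Calderón [1968]. Approximating a convolution by sampling its Fourier coefficients is Maurey's method, as used by Croot et al. [2013]. Building experts from a mistake-bounded algorithm is due to Ben-David et al. [2009]. Other sources are credited where they are used.

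## 2 Main Results

### 2.1 General Setting

An oblivious adversary fixes loss vectors with $\|\theta_t\|\le B$, where $B\ge1$ is known and all norms are Euclidean. Phoelich et al. take $B=\sqrt d$. Each context $\mathcal A_t$ is a nonempty set of at most $K$ vectors in the unit ball of $\mathbb R^d$, where $K\ge2$. We assume that $\ell_t(a)=\langle a,\theta_t\rangle\in[0,1]$ for all $a\in\mathcal A_t$, almost surely. The learner sees $\mathcal A_t$, plays $a_t\in\mathcal A_t$ and observes $\ell_t(a_t)$. We write $r=\min\{K,d\}$, and $O(\cdot)$ hides only universal constants.

Except in Proposition 5, the process $(\mathcal A_t)_{t\in\mathbb Z}$ is *stationary*: its law is invariant under time shifts. This law is unknown and may be chosen with knowledge of the whole loss sequence. The learner's random choices are independent of the process.

A policy $\pi$ maps each context $\mathcal A$ into $\mathrm{conv}(\mathcal A)$, and
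$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\langle a_t-\pi(\mathcal A_t),\theta_t\rangle .$$
Linear policies have the form $\pi_\phi(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,\phi\rangle$. Throughout, finite sets are ordered lexicographically, and ties are broken in that order. With equal marginals, the expected total loss of $\pi$ is $\mathbb E\langle\pi(\mathcal A_1),\phi^*\rangle$ for $\phi^*=\sum_{t\le T}\theta_t$. The optimal policy is thus $\pi^*=\pi_{\phi^*}$ [Phoelich et al., 2026, Proposition 5].

### 2.2 Fixed Comparators

A *stationary comparator* is a sequence $u_t\in\mathrm{conv}(\mathcal A_t)$ such that $(\mathcal A_t,u_t)_t$ is stationary and independent of the learner's random choices. The learner does not observe it. Examples include $u_t=\pi(\mathcal A_t)$ for any fixed policy, such as $\pi^*$, and time-invariant rules with memory or lookahead.

**Theorem 1.** *For every $T$ and $\delta\in(0,1)$, Algorithm 1 can be tuned so that, for every stationary comparator, with probability at least $1-\delta$,*
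$$\sum_{t=1}^T\langle a_t-u_t,\theta_t\rangle\le O\Big(\big(rB^2T^3/\delta\big)^{1/4}\log(KT)\Big).$$

### 2.3 The Best Linear Policy in Hindsight

The impossibility theorem of Phoelich et al. [2026, Theorem 21] compares with the best linear policy for the realized contexts. Stationarity makes this comparator attainable too.

**Theorem 2.** *(i) For every $T$ and $\delta\in(0,1)$, Algorithm 1 can be tuned so that, with probability at least $1-\delta$,*
$$\max_\phi\mathrm{Reg}_T(\pi_\phi)\le O\Big(\big(rdB^2T^3/\delta\big)^{1/4}\log(KT)\Big).$$
*(ii) There is a tuning, independent of $T$ and $\delta$, such that for every infinite loss sequence*
$$\max_\phi\mathrm{Reg}_T(\pi_\phi)\le O\big((rdB^2T^3)^{1/4}\log(KT)\big)$$
*holds in expectation for each $T$, and almost surely for all sufficiently large $T$.*

### 2.4 Full Information

Write $x_+=\max\{x,0\}$.

**Theorem 3.** *If $\theta_t$ is revealed after round $t$, then Algorithm 2 guarantees, for every fixed $\phi$,*
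$$\mathbb E\big[\mathrm{Reg}_T(\pi_\phi)_+^2\big]\le O\big(dT\log(KT)\big).$$
*Hence, for every $\delta$, with probability at least $1-\delta$ we have $\mathrm{Reg}_T(\pi^*)\le O\big(\sqrt{dT\log(KT)/\delta}\big)$.*

### 2.5 Lower Bounds

The next two results are proved in Appendix B.

**Theorem 4.** *There is a universal $c>0$ with the following property. Let $d\ge4$ and $1/T\le\delta\le1/1280$. For every learner there are a loss sequence and a stationary context process such that, with probability greater than $\delta$,*
$$\mathrm{Reg}_T(\pi^*)\ge c\min\Big\{T,\ \sqrt{dT/\delta},\ \big(rB^2T^3/\delta\big)^{1/4}\Big\}.$$
*With full information, the same holds with $c\sqrt{T/\delta}$ on the right-hand side.*

Theorem 1, capped at $T$, is therefore optimal up to its logarithm whenever $d\ge B\sqrt{r\delta T}$. Both optimal rates have the form $\delta^{-1}R(\delta T)$, where $R(T)$ is the rate at constant confidence. In these regimes, giving up mixing costs as much as splitting the horizon into $1/\delta$ unrelated problems. At $\delta=1/T$ the regret is linear even with full information, so polylogarithmic dependence on $1/\delta$ requires more than stationarity.

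**Proposition 5.** *Let $d=3$, $K=2$, $B=\sqrt3$, and let $T$ be sufficiently large. For every learner, even with full information, there are a loss sequence and identically distributed contexts such that $\mathrm{Reg}_T(\pi^*)\ge T/20$ with probability at least $1/5$.*

## 3 Algorithm

### 3.1 Epochs and Random Shifts

Both algorithms play arbitrarily in round 1 and then proceed in epochs. For $L=1,2,4,\dots$, the epoch of length $L$ consists of rounds $L+1,\dots,2L$. At its start, the learner draws $s$ uniformly from $\{0,\dots,L-1\}$ and relabels the contexts as
$$C_n=\mathcal A_{L-s+n},\qquad n=1,\dots,2L .$$
In the analysis we relabel the comparator in the same way. We call the losses of the epoch $\theta_1,\dots,\theta_L$, padding with zeros if the game ends earlier. In local round $t$, the learner thus faces context $C_{s+t}$ and loss vector $\theta_t$, and has seen $C_1,\dots,C_{s+t}$.

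**Lemma 6.** *The sequence $(C_n,u_n)_{n\le2L}$ is independent of $s$.*

*Proof.* By stationarity, its conditional law given $s$ does not depend on $s$. □

We may therefore condition on this sequence and regard the learner as a uniformly random one of $L$ *players* $s=0,\dots,L-1$.

We will also need to count linear policies. The choices of $\pi_\phi$ on at most $2L$ contexts are determined by the signs of at most $LK^2$ linear forms $\langle a-a',\phi\rangle$. By the standard count of faces in a hyperplane arrangement, $n$ linear forms have at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign vectors in $\{-,0,+\}^n$. Linear policies hence produce at most
$$J=(2LK^2+1)^d$$
different action sequences on these contexts. We call these sequences *patterns*.

### 3.2 Fourier Experts

Fix an integer $M\ge1$. An expert in the class $\mathcal F_M$ is specified by $2L$-th roots of unity $\omega_1,\dots,\omega_M$ and at most $M$ *corrections* $(n,i)\in[2L]\times[K]$ with distinct $n$. Its features are
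$$F_n(a)=M^{-1/2}\big(a\,\mathrm{Re}\,\omega_j^n,\ -a\,\mathrm{Im}\,\omega_j^n\big)_{j\le M}\in\mathbb R^{2dM},$$
so that $\|F_n(a)\|\le1$. It starts with $W=0$ and processes $C_1,C_2,\dots$ as follows.

1. Compute $\hat v_n=\arg\min_{a\in C_n}\langle F_n(a),W\rangle$.
2. If there is a correction $(n,i)$, let $v_n$ be the $i$-th element of $C_n$, or the last if $i>|C_n|$. Otherwise let $v_n=\hat v_n$.
3. Update $W\leftarrow W+F_n(\hat v_n)-F_n(v_n)$.

In round $t$ it recommends $v_{s+t}$ to player $s$. We have
$$\ln|\mathcal F_M|\le M\ln(2L)+M\ln(2LK+1)=O(M\log(KL)).$$

### 3.3 Chain Experts

Let $M\le L$ and $k=\lceil L/M\rceil$. An expert in the class $\mathcal H_M$ of player $s$ is specified by:

- a chain $0\le s_1<\dots<s_j=s$ with $s_{i+1}-s_i\ge k$;
- a horizon $\tau_i\in[L]$ for each $i<j$;
- for each $i<j$, one index in $[J]$ for every piece of the partition of $[L]$ into consecutive intervals of length $(j-i)k$, the last of which may be shorter.

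The index of a piece $I$ selects a pattern on the contexts $(C_{s_i+t})_{t\in I}$, taking the last pattern if the index is too large. Call this pattern $(u_{i,t})_{t\in I}$. Since $s-s_i\ge(j-i)k$, player $s$ has seen all these contexts by the first round of $I$. In round $t$ the expert computes, for $i=1,\dots,j$,
$$\Phi_{i,t}=\sum_{l<i}\mathbb I\{t\le\tau_l\}(v_{l,t}-u_{l,t}),\qquad v_{i,t}=\pi_{\Phi_{i,t}}(C_{s_i+t}),\tag{1}$$
and recommends $v_{j,t}$.

Necessarily $j\le M$. There are at most $(L+1)^{2M}$ choices of chain and horizons, and at most $\sum_{l=1}^M\lceil M/l\rceil\le M(2+\ln M)$ indices. Hence
$$\ln|\mathcal H_M|=O(dM\log^2(KL)).$$

### 3.4 Bandit Algorithm

> **Algorithm 1.** In each epoch, draw the shift $s$. If $M>L$, play arbitrarily. Otherwise run the aggregation subroutine of Appendix A on $\mathcal F_M$ (for Theorem 1) or on $\mathcal H_M$ (for Theorem 2).

The subroutine has the following standard guarantee, proved in Appendix A.

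**Lemma 7.** *Fix $L$ contexts and loss vectors, and let $N\ge3$. Suppose each of at most $N$ experts $e$ makes fixed recommendations $x_t(e)$ from the current contexts. With probability at least $1-\delta$, for all $\tau\le L$,*
$$\sum_{t\le\tau}\ell_t(a_t)-\min_e\sum_{t\le\tau}\ell_t(x_t(e))\le8\sqrt{rL}\,\big(\sqrt{\ln N}+\ln(2L/\delta)\big).$$

### 3.5 Full-Information Algorithm

Let $\mathcal U_n$ be the set of patterns on $C_1,\dots,C_n$. We define a mean action $\bar a_{s,n}$ for player $s$ on context $C_n$, by recursion in increasing $n$ and, for each $n$, decreasing $s$. Use the convention $\theta_t=0$ for $t\notin[L]$. For $U\in\mathcal U_n$, set
$$\rho_{s,n}(U)=\langle\bar a_{s,n}-U_n,\theta_{n-s}\rangle,\qquad X_{s,n}(U)=\Big(\sum_{n'<n}\rho_{s,n'}(U)\Big)_+,$$
where $\rho_{s,n'}$ is evaluated on the appropriate prefix of $U$. Further, set
$$w_{s,n}(U)=\prod_{s'=s+1}^{L-1}\Big(1+\frac{X_{s',n}(U)\rho_{s',n}(U)}{2L}\Big),\qquad \bar a_{s,n}=\frac{\sum_Uw_{s,n}(U)X_{s,n}(U)\,U_n}{\sum_Uw_{s,n}(U)X_{s,n}(U)}.\tag{2}$$
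If the denominator is zero, let $\bar a_{s,n}$ be the first element of $C_n$.

> **Algorithm 2.** In each epoch, draw the shift $s$. In local round $t$, let $n=s+t$, draw $U\in\mathcal U_n$ with probability proportional to $w_{s,n}(U)X_{s,n}(U)$, and play $U_n$. If all these weights are zero, play the first element of $C_n$.

Computing $\bar a_{s,n}$ requires only $C_1,\dots,C_n$ and the values $\rho_{s',n'}$ with $s'\ge s$, $n'\le n$ and $(s',n')\ne(s,n)$. All such pairs have $n'-s'<t$, so their loss vectors have already been revealed.

## 4 Analysis

### 4.1 General regret bound

Theorems 1 and 2 follow from one bound for a single epoch.

**Lemma 8.** *Consider an epoch of Algorithm 1 with length $L$ and parameter $M$. For every $\delta\in(0,1)$, with probability at least $1-2\delta$, the regret in the epoch is at most*
$$O\Big(\sqrt{rDML}\,\log(KL)+\frac{BL}{\sqrt{M\delta}}\Big).$$
*For $\mathcal F_M$, this holds with $D=1$ against any given stationary comparator. For $\mathcal H_M$, it holds with $D=d$, simultaneously for all linear policies and all initial segments of the epoch.*

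### 4.2 Instantiating the bound

**Fixed confidence (Theorems 1 and 2(i)).** Use the same $M$ in all epochs, and apply Lemma 8 with $\delta L/(4T)$ in place of $\delta$. The epoch lengths sum to less than $2T$, so the total failure probability is at most $\delta$. Both terms in the lemma sum geometrically, giving regret
$$O\big(\sqrt{rDMT}\log(KT)+BT/\sqrt{M\delta}\big).$$
If $rD>T$, the theorems are trivial. Otherwise $M=\lceil B\sqrt{T/(rD\delta)}\rceil$ proves them.

**Unknown horizon and confidence (Theorem 2(ii)).** In the epoch of length $L=2^p$, use $M=\lceil B\sqrt{L/(rd)}\rceil$. For every $\delta$, with probability at least $1-2\delta$, the regret on all initial segments of that epoch is
$$O\big((rdB^2L^3)^{1/4}(\log(KL)+\delta^{-1/2})\big).$$
This follows from Lemma 8 if $rd\le L$, and is trivial otherwise. Since $\delta^{-1/2}$ is integrable, summing over epochs gives the bound in expectation. For the almost sure bound, take $\delta=(p+2)^{-2}$ and apply the Borel–Cantelli lemma. □

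### 4.3 Proof of Lemma 8

Condition on $(C_n,u_n)_n$. Let $G_s$ be the regret of the best expert of player $s$:
$$G_s=\min_{e\in\mathcal F_M}\sum_{t\le L}\langle x_t(e)-u_{s+t},\theta_t\rangle
\quad\text{or}\quad
G_s=\max_{\tau\in[L],\,\phi}\ \min_{e\in\mathcal H_M}\sum_{t\le\tau}\langle x_t(e)-\pi_\phi(C_{s+t}),\theta_t\rangle ,$$
according to the class in use. The main step is deterministic.

**Lemma 9.** *Let $M\le L$. For either class, the set $Z=\{s:G_s>8BL/\sqrt{M\delta}\}$ has at most $\delta L$ elements.*

This implies Lemma 8. If $M>L$ or $\delta<1/L$, the claimed bound is $\Omega(L)$ and there is nothing to prove. Otherwise, Lemmas 6 and 9 show that the learner's shift lies in $Z$ with probability at most $\delta$. Conditionally on the shift, Lemma 7 bounds the regret against the experts by $O(\sqrt{rDML}\log(KL))$, except with probability $\delta$. Adding $G_s$ gives the result.

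*Proof of Lemma 9 for $\mathcal F_M$.* Assume $Z\ne\emptyset$. With $\theta_t=0$ outside $[L]$, define $\psi_n=\sum_{s\in Z}\theta_{n-s}$. Any one expert, with outputs $v_n$, is available to all players, so
$$\sum_{s\in Z}G_s\le\sum_{n=1}^{2L}\langle v_n-u_n,\psi_n\rangle.\tag{3}$$
We construct an expert that nearly minimizes $\langle a,\psi_n\rangle$ on each context $C_n$.

Fourier inversion over the $2L$-th roots of unity gives, for $n\in[2L]$,
$$\psi_n=\sum_\omega c_\omega\omega^n,\qquad c_\omega=\frac1{2L}\Big(\sum_{s\in Z}\omega^{-s}\Big)\Big(\sum_{t=1}^L\theta_t\omega^{-t}\Big)\in\mathbb C^d .$$
By Cauchy–Schwarz and Parseval,
$$\Lambda:=\sum_\omega\|c_\omega\|\le\frac1{2L}\sqrt{2L|Z|}\,\sqrt{2L\cdot LB^2}=B\sqrt{L|Z|}.$$
Also $\Lambda>0$, because the left side of (3) is positive.

Draw $\omega_1,\dots,\omega_M$ independently with probabilities $\|c_\omega\|/\Lambda$, and put
$$z_j=\frac{c_{\omega_j}}{\|c_{\omega_j}\|},\qquad\tilde\psi_n=\frac1M\sum_{j=1}^M\mathrm{Re}(z_j\omega_j^n).$$
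Then $\tilde\psi_n$ is an average of $M$ independent vectors in the unit ball, each with mean $\psi_n/\Lambda$. Thus $\mathbb E\|\tilde\psi_n-\psi_n/\Lambda\|\le M^{-1/2}$, and we can fix an outcome with
$$\sum_{n=1}^{2L}\|\tilde\psi_n-\psi_n/\Lambda\|\le2L/\sqrt M.\tag{4}$$
The unit vector $W^*=M^{-1/2}(\mathrm{Re}\,z_j,\mathrm{Im}\,z_j)_{j\le M}$ satisfies $\langle F_n(a),W^*\rangle=\langle a,\tilde\psi_n\rangle$.

Run the procedure of Section 3.2 with these frequencies. Insert a correction to $v_n=\pi_{\tilde\psi_n}(C_n)$ whenever
$$\langle\hat v_n-\pi_{\tilde\psi_n}(C_n),\tilde\psi_n\rangle>2/\sqrt M .$$
We count corrections by the perceptron argument [Novikoff, 1962]. Each increases $\langle W,W^*\rangle$ by more than $2/\sqrt M$. Each increases $\|W\|^2$ by at most $4$, since $\langle F_n(\hat v_n)-F_n(v_n),W\rangle\le0$. After $m$ corrections we therefore have $2m/\sqrt M\le2\sqrt m$, so $m\le M$.

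The resulting expert belongs to $\mathcal F_M$ and satisfies $\langle v_n-u_n,\tilde\psi_n\rangle\le2/\sqrt M$ for all $n$. By (3) and (4),
$$|Z|\frac{8BL}{\sqrt{M\delta}}<\Lambda\Big(\frac{4L}{\sqrt M}+\frac{4L}{\sqrt M}\Big)\le8BL\sqrt{\frac{L|Z|}M},$$
which gives $|Z|<\delta L$. □

For $\mathcal H_M$, each player has its own comparator, so one common expert no longer suffices. The players instead cancel one another's regret through an approachability step [Blackwell, 1956].

*Proof of Lemma 9 for $\mathcal H_M$.* Assume $Z\ne\emptyset$. Take every $k$-th element of $Z$ in increasing order, starting with the smallest. This gives a chain $s_1<\dots<s_m$ with spacings at least $k$ and $m=\lceil|Z|/k\rceil$. Let $(\tau_i,\phi_i)$ attain the maximum in $G_{s_i}$.

For each $j\le m$, player $s_j$ has an expert with chain $s_1,\dots,s_j$, horizons $\tau_i$, and indices that select $u_{i,t}=\pi_{\phi_i}(C_{s_i+t})$ for all $i<j$ and all $t$. These experts agree on the values they compute in (1). Put $u_{m,t}=\pi_{\phi_m}(C_{s_m+t})$ and define $\Phi_{m+1,t}$ by the same formula.

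By the choice of $v_{i,t}$, we have $\langle v_{i,t}-u_{i,t},\Phi_{i,t}\rangle\le0$. Hence $\|\Phi_{i+1,t}\|^2\le\|\Phi_{i,t}\|^2+4$, and $\|\Phi_{m+1,t}\|\le2\sqrt m$ for every $t$. It follows that
$$m\frac{8BL}{\sqrt{M\delta}}<\sum_{j=1}^mG_{s_j}\le\sum_{j=1}^m\sum_{t\le\tau_j}\langle v_{j,t}-u_{j,t},\theta_t\rangle=\sum_{t=1}^L\langle\Phi_{m+1,t},\theta_t\rangle\le2BL\sqrt m .$$
So $m<M\delta/16$. Since $k\le2L/M$, we conclude that $|Z|\le mk<\delta L$. □

### 4.4 Proof of Theorem 3

We control the sum of the players' squared positive regrets, which is the potential of regret matching [Hart and Mas-Colell, 2000]. Rule (2) runs the Prod update [Cesa-Bianchi et al., 2007] *across the players* on each context. Their current regrets serve as confidence weights in the sense of Blum and Mansour [2007].

Fix an epoch and condition on $(C_n)_n$. Since the contexts have equal marginals, almost surely all players' losses lie in $[0,1]$. Thus $|\rho_{s,n}|\le1$ and $0\le X_{s,n}\le L$, and the weights $w_{s,n}$ are positive.

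The definition of $\bar a_{s,n}$ gives $\sum_Uw_{s,n}(U)X_{s,n}(U)\rho_{s,n}(U)=0$. Therefore $\sum_Uw_{s,n}(U)$ is the same for all $s=L-1,\dots,0,-1$. It equals $|\mathcal U_n|$ at $s=L-1$, so $w_{-1,n}(U)\le J$ for every $U$.

Now evaluate everything on the pattern of $\pi_\phi$, and let $V_n=\sum_sX_{s,n}^2$. Taking logarithms and using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain
$$\sum_sX_{s,n}\rho_{s,n}\le2L\ln J+\frac{V_n}{2L}.$$
Since $(x+\rho)_+^2\le(x_++\rho)^2$,
$$V_{n+1}\le V_n+2\sum_sX_{s,n}\rho_{s,n}+L\le\Big(1+\frac1L\Big)V_n+L(4\ln J+1).$$
Starting from $V_1=0$, this yields $V_{2L}\le e^2L^2(4\ln J+1)$.

The quantity $X_{s,2L}$ is the positive part of the regret of player $s$'s mean actions over the epoch. By Lemma 6, for the learner's shift $s$,
$$\mathbb E X_{s,2L}^2\le e^2L(4\ln J+1)=O(dL\log(KL)).$$
Replacing mean actions by sampled ones adds a martingale whose variance over the whole game is at most $T$. The triangle inequality for $L^2$ norms, summed over epochs, gives the moment bound. Markov's inequality gives the tail bound. □

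This argument does not need linearity. With averages taken over losses, it applies to arbitrary $[0,1]$-valued loss functions of context and action that are fixed in advance and revealed after each round. The policy class enters only through $J$, so any class of finite VC dimension is covered.

## 5 Conclusion

Stationarity alone gives finite-time probabilistic guarantees in adversarial linear contextual bandits, even against the best linear policy in hindsight. Up to logarithms, we determined the optimal dependence on $T$ and $\delta$ against $\pi^*$ in two regimes: bandit feedback in high dimension, and full information in fixed dimension.

We do not know whether $\sqrt{T/\delta}$ is attainable with bandit feedback in fixed dimension. The obstacle is that the learner can no longer evaluate past loss vectors on other contexts, and so cannot simulate its shifted copies. It is also open whether a polynomial-time algorithm can obtain a probabilistic guarantee from stationarity alone.

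## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. L. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

M. Blanchard, S. Hanneke, and P. Jaillet. Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186, 2023.

M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

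K. Buyukkalayci, O. Hanna, and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.

A. P. Calderón. Ergodic theory and translation-invariant operators. *PNAS*, 1968.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

E. Croot, I. Łaba, and O. Sisask. Arithmetic progressions in sumsets and $L^p$-almost-periodicity. *Combinatorics, Probability and Computing*, 2013.

S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. *ALT*, 2022.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

U. Krengel. On the speed of convergence in the ergodic theorem. *Monatshefte für Mathematik*, 1978.

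A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. *COLT*, 2009.

H. Liu, C.-Y. Wei, and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023.

G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

G. Phoelich, J. Olkhovskaya, and T. van Erven. Probabilistic guarantees for adversarial linear contextual bandits. *NeurIPS*, 2026.

V. Syrgkanis, A. Krishnamurthy, and R. Schapire. Efficient algorithms for adversarial contextual learning. *ICML*, 2016.

T. van Erven, J. Mayo, J. Olkhovskaya, and C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. arXiv:2508.11931, 2025.

C. Wu, A. Grama, and W. Szpankowski. Online learning in dynamically changing environments. *COLT*, 2023.

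## A Aggregation Subroutine

The subroutine is a variant of linear EXP4 [Auer et al., 2002, Liu et al., 2023], with a variance bonus in the style of Bartlett et al. [2008].

Set $\eta=\sqrt{\ln N/(16rL)}$ and $\gamma=2\eta r$. If $\gamma>1/2$, then $\sqrt{rL\ln N}>L$, and arbitrary play satisfies Lemma 7. Otherwise start with $w_1(e)=1$ and do the following in round $t$.

1. Choose a distribution $\nu_t$ on the current context whose support spans that context, and such that $a^\top(\mathbb E_{a'\sim\nu_t}a'a'^\top)^\dagger a\le r$ for every available $a$. It exists by the theorem of Kiefer and Wolfowitz [1960], since the span has dimension at most $r$.
2. With probability $\gamma$, draw $a_t\sim\nu_t$. Otherwise play $x_t(e)$ for $e$ drawn proportionally to $w_t(e)$. Let $\Sigma_t=\mathbb E_t[a_ta_t^\top]$, where $\mathbb E_t$ conditions on the earlier rounds.
3. Set $y_t(e)=x_t(e)^\top\Sigma_t^\dagger a_t\,\ell_t(a_t)$ and $b_t(e)=x_t(e)^\top\Sigma_t^\dagger x_t(e)$, and update
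$$w_{t+1}(e)=w_t(e)\,(1-\eta y_t(e))\exp(2\eta^2b_t(e)).$$

*Proof of Lemma 7.* Every available action satisfies $a^\top\Sigma_t^\dagger a\le r/\gamma=1/(2\eta)$. Hence $|\eta y_t(e)|\le1/2$ and $2\eta^2b_t(e)\le\eta\le1/4$. Moreover,
$$\mathbb E_ty_t(e)=\ell_t(x_t(e)),\qquad\mathbb E_ty_t(e)^2\le b_t(e).$$
Let bars denote averages under the normalized weights. From $\Sigma_t\succeq\frac12\overline{x_tx_t^\top}\succeq\frac12\bar x_t\bar x_t^\top$ we get $\bar b_t\le2r$ and $\mathbb E_t\bar y_t^2\le2$. Also $\mathbb E_t[\ell_t(a_t)-\bar y_t]\le\gamma$.

Fix $\tau$ and a best expert $e$ for the first $\tau$ rounds; this expert is not random. Let $\delta'=\delta/(2L)$. All sums below run over $t\le\tau$.

First, the bounds above give $(1-\eta y_t)\exp(2\eta^2b_t)\le1-\eta y_t+4\eta^2b_t$ for every expert. Following the total weight, we obtain
$$\ln w_{\tau+1}(e)\le\ln N-\eta\sum_t\bar y_t+8\eta^2rL.$$

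Second, $1/(1-z)\le1+z+2z^2$ for $z\le1/2$, so $\mathbb E_t[w_t(e)/w_{t+1}(e)]\le\exp(\eta\ell_t(x_t(e)))$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta'$,
$$-\ln w_{\tau+1}(e)\le\eta\sum_t\ell_t(x_t(e))+\ln(1/\delta').$$

Third, $\exp(z)\le1+z+z^2$ for $z\le1$, so
$$\mathbb E_t\exp\big(\eta(\ell_t(a_t)-\bar y_t)\big)\le\exp(\eta\gamma+6\eta^2)\le\exp(8\eta^2r).$$
In the same way, with probability at least $1-\delta'$,
$$\eta\sum_t(\ell_t(a_t)-\bar y_t)\le8\eta^2rL+\ln(1/\delta').$$

Adding the three conclusions bounds the regret by $(\ln N+2\ln(1/\delta'))/\eta+16\eta rL$. Substitute $\eta$ and take a union bound over $\tau$. □

## B Impossibility Results

In each proof we draw an instance at random and bound the average probability of large regret. Some fixed instance then attains that probability.

### B.1 Proof of Theorem 4

We place order $1/\delta$ independent hard problems in consecutive blocks. A random shift aligns the contexts with these blocks with probability of order $\delta$. A binary search, as in Syrgkanis et al. [2016] and Phoelich et al. [2026], lets the single policy $\pi^*$ solve every block. The loss vectors below have norm at most $2B$; halving them at the end only changes $c$.

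**Contexts.** Replace $K$ by $\min\{K,d-2\}$, which is at least $r/2$. Take integers $m,h\ge1$ with $mK\le d-2$, and put
$$k=mh,\qquad q=\lfloor T/(4k)\rfloor,\qquad n=2kq .$$
Our choices will ensure $q\ge1$, and hence $kq\ge T/8$. Fix orthonormal vectors $e_0$, $e_*$ and $e_{i,a}$ for $i\in[m]$, $a\in[K]$.

Split $[n]$ into $q$ blocks of length $2k$. Each block $j$ and *type* $i\in[m]$ has a good arm $g_{j,i}\in[K]$. Let $\sigma_{j,i,a}=-1$ if $a=g_{j,i}$, and $+1$ otherwise. Define
$$x_{j,i,a}=\sum_{l=1}^{j-1}2^{-l}\sigma_{l,i,a},\qquad z_{i,a}=x_{q+1,i,a}.$$
Then $z_{i,a}-x_{j,i,a}$ has the sign of $\sigma_{j,i,a}$. At a position $\nu$ in block $j$, with type $i\equiv\nu\pmod m$, place the context
$$C_\nu=\big\{\tfrac12(e_0+e_{i,a}-x_{j,i,a}e_*):a\in[K]\big\}.$$
It depends only on the good arms of earlier blocks. For $n<\nu\le2T$, let $C_\nu=\{e_0/2\}$. Extend the sequence periodically, and set $\mathcal A_t=C_{S+t}$ with $S$ uniform on $\{0,\dots,2T-1\}$. This process is stationary.

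**Losses.** Call the first $k$ rounds of each block *active*. Their loss vectors are specified below. Each is orthogonal to $e_*$, and its projection on the span of the $e_{i,a}$ has norm at most $B$ and coordinates in $[-1,1]$. Let $\Theta$ be the sum of these projections, and let $z=\sum_{i,a}z_{i,a}e_{i,a}$. Set $\theta_t=0$ in the other rounds $t\le n$, and
$$\theta_t=e_0+\frac1{T-n}\Big(\frac{z+e_*}{4d}-\Theta\Big)\qquad\text{for }t>n .$$
There are at most $(T-n)/2$ active rounds. These last vectors therefore have norm at most $2B$, and give losses in $[0,1]$ on every context.

The sum $\phi^*$ equals $(z+e_*)/(4d)$ plus a multiple of $e_0$. Up to a common constant, the score of arm $a$ in block $j$ and type $i$ is thus $(z_{i,a}-x_{j,i,a})/(8d)$. So $\pi^*$ always chooses the good arm.

From now on, condition on a value $S\le k$. The event $S\le k$ has probability greater than $k/(2T)$. Active rounds of block $j$ then see contexts from block $j$, and rounds after $n$ see singletons. Only active rounds contribute to the regret.

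**Bandit feedback.** Within each block we use a variant of the construction of Abe and Long [1999]. Draw the good arms independently and uniformly, and let
$$\varepsilon=\min\big\{1/2,\ B/\sqrt m,\ \sqrt{K/(8h)}\big\}.$$
Let $F$ be the distribution function with density $1+\varepsilon$ on $[0,\frac12]$ and $1-\varepsilon$ on $(\frac12,1]$. Draw independent uniform $\zeta_t\in[0,1]$, and put $\Delta_t=\zeta_t-F^{-1}(\zeta_t)$. Then $0\le\Delta_t\le\varepsilon/2$ and $\mathbb E\Delta_t=\varepsilon/4$. In active rounds of block $j$, use
$$\theta_t=\zeta_te_0-\Delta_t\sum_{i=1}^me_{i,g_{j,i}} .$$
Twice the observed loss has law $F$ on the good arm, and is uniform on the other arms.

We now follow the argument of Auer et al. [2002]. Fix $(j,i)$ and all other good arms. Let $N_g$ count the pulls of arm $g$ in the $h$ active rounds of block $j$ and type $i$. Let $P_g$ be the law of the interaction up to the last of these rounds when $g_{j,i}=g$. Let $P_0$ be its law when no arm is favored in these rounds. The contexts seen so far do not depend on $g_{j,i}$, so
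$$\mathrm{KL}(P_0\|P_g)=-\tfrac12\ln(1-\varepsilon^2)\,\mathbb E_0N_g\le\varepsilon^2\,\mathbb E_0N_g .$$
Pinsker's and Jensen's inequalities give
$$\frac1K\sum_g\mathbb E_gN_g\le\frac hK+h\varepsilon\sqrt{\frac h{2K}}\le\frac{3h}4 .$$

Missing the good arm costs $\Delta_t/2$, and $\Delta_t$ is independent of whether the learner misses it in round $t$. The regret therefore has mean at least $\varepsilon kq/32$, and it lies in $[0,\varepsilon kq/4]$. With conditional probability at least $1/16$, it is at least $\varepsilon kq/64\ge\varepsilon T/512$. The unconditional probability exceeds $k/(32T)$.

It remains to choose the parameters. Let $k_0=\lceil32\delta T\rceil$ and
$$m=\max\Big\{1,\Big\lfloor\min\big\{(d-2)/K,\ B\sqrt{k_0/K},\ k_0\big\}\Big\rfloor\Big\},\qquad h=\lceil k_0/m\rceil .$$
Then $32\delta T\le k\le2k_0\le66\delta T$. So $q\ge1$, and the probability above exceeds $\delta$. Finally,
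$$\frac{B^2}m\ge\min\Big\{1,B\sqrt{K/k_0}\Big\},\qquad\frac K{8h}\ge\frac{Km}{16k_0}\ge\frac1{32}\min\Big\{\frac{d-2}{k_0},\ B\sqrt{K/k_0},\ 1\Big\}.$$
Hence $\varepsilon=\Omega\big(\min\{1,\sqrt{d/(\delta T)},(rB^2/(\delta T))^{1/4}\}\big)$, as required.

**Full information.** Take $m=1$, $K=2$ and $k=\lceil4\delta T\rceil\le5\delta T$, so that $q\ge64$. In active rounds let $\theta_t=e_{1,I_t}$, with independent uniform $I_t\in\{1,2\}$. Let $g_{j,1}$ be an arm of smallest total loss in block $j$.

The contexts of block $j$ depend only on earlier blocks, so $I_t$ is independent of the learner's choice in round $t$. Consequently,
$$4\,\mathrm{Reg}_T(\pi^*)=Y+\sum_{j=1}^q|W_j|,$$
where $Y$ is a sum of $kq$ conditionally fair signs and the $W_j$ are independent sums of $k$ fair signs. By Khintchine's inequality, the right side has mean at least $q\sqrt{k/2}$. Its variance is at most $4kq$.

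By Chebyshev's inequality, it exceeds $\frac12q\sqrt{k/2}=\Omega(\sqrt{T/\delta})$ with conditional probability at least $1-32/q\ge1/2$. The unconditional probability exceeds $k/(4T)\ge\delta$. □

### B.2 Proof of Proposition 5

Let $n=\lfloor T/2\rfloor$. Draw $z$ uniformly from $[0,1]$, and draw independent fair signs $\xi_1,\dots,\xi_T$. With $\Xi=\sum_{t\le n}\xi_t$, set
$$\theta_t=(1,\xi_t/2,0)\quad(t\le n),\qquad\theta_t=\Big(1,\frac{z-2\Xi}{4(T-n)},\frac1{4(T-n)}\Big)\quad(t>n).$$
For $x\in[0,1]$, let $C(x)=\{\frac12(1,1,-x),\frac12(1,-1,x)\}$. The norm and loss constraints hold. Since $\phi^*=(T,z/4,1/4)$, the policy $\pi^*$ chooses the first action if $x>z$ and the second if $x<z$.

Let $x(j,+1)$ and $x(j,-1)$ be the left and right endpoints of the cell of the grid $4^{-j}\mathbb Z$ that contains $z$. Draw $S$ uniformly from $\{0,\dots,T-1\}$, and draw a fair sign $\sigma$. Define
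$$\mathcal A_t=C\big(x(j_t,\sigma\xi_t)\big),\qquad j_t\in[T],\quad j_t\equiv S+t\pmod T .$$
For fixed $(z,\xi)$, the pair $(j_t,\sigma\xi_t)$ is uniform on $[T]\times\{\pm1\}$. The contexts are therefore identically distributed.

Condition on $\sigma=1$ and on a value $S\le T-n$. Together these cases have probability at least $1/4$. In each round $t\le n$, the policy $\pi^*$ then chooses the better action, and the other action costs $1/2$ more.

The learner's history is determined by its own past random choices, the earlier signs, and the cell of $z$ at level $j_t-1$. Given these, the next subcell and $\xi_t$ are uniform over eight possibilities. Six of them produce an interior grid point, and each such point arises once with each sign. The learner thus chooses the worse action with conditional probability at least $3/8$. By Azuma's inequality, it does so at least $n/4$ times with probability $1-o(1)$.

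The rounds after $n$ change the regret by at most $1+|\Xi|$, which is at most $T^{2/3}$ with probability $1-o(1)$. For large $T$, the regret is therefore at least $n/8-T^{2/3}\ge T/20$ with probability at least $1/5$. □
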